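# Calibrated Bayesian Inference for Risk Minimization from Prior Mass Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction rate of a Gibbs posterior is governed by the prior mass near the risk minimizer. Calibration theorems for functionals ask for more: the least favourable direction must be smooth, sparse or otherwise estimable. We show that prior mass is enough, and determine how much of it is needed. Let an arbitrary prior, on vectors or on functions, give mass at least $e^{-\varphi(r)}$ to the ball of radius $r$ around the minimizer, and let $\varepsilon_n$ be the resulting contraction rate. Put
$$J_n=\int_0^{\varepsilon_n}\{1\wedge\varphi(r)/n\}^{\gamma/2}\,dr,$$
where $\gamma\in(0,1]$ measures the regularity of the loss. We construct an exponentially tilted empirical likelihood posterior for a linear functional that is asymptotically normal and calibrated whenever $\sqrt nJ_n\to0$. The loss may be non-convex or non-smooth, the dimension is unrestricted, and the construction does not use $\varphi$. Conversely, for every $\varphi$, the minimax length of a confidence interval under this prior mass condition is of exact order $n^{-1/2}+J_n$.

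***Keywords—*** Risk minimization; Prior mass; Exponentially tilted empirical likelihood; Gibbs posterior; Semiparametric inference; Minimax rate.

## 1 Introduction

We study Bayesian uncertainty quantification for a scalar feature $\psi^*$ of the minimizer $\theta^*$ of an expected loss. The minimizer may be a long vector, with $\psi^*$ one of its coordinates. It may also be a function, such as a conditional mean or quantile, with $\psi^*$ an average treatment effect. We are given the loss and a prior for $\theta$, and no model for the rest of the distribution.

For estimation, these inputs suffice. The Gibbs posterior contracts at the rate $\varepsilon_n$ at which the prior mass of a ball around $\theta^*$ equals $e^{-n\varepsilon_n^2}$ (Zhang, 2006; see Ghosal et al., 2000, for likelihoods). Its credible sets, however, are not calibrated. Tang and Yang (2021) repaired this by combining it with the exponentially tilted empirical likelihood (ETEL) of Schennach (2005). They obtain the sandwich covariance for non-convex and non-smooth losses in fixed dimension. In high dimension they treat one sparse prior and a smooth loss. Calibration there rests on support recovery, proved when the nonzero coefficients are at least of order $\{\log(d\vee n)/n\}^{1/4}$.

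The obstacle to a general theory is the least favourable direction $H^{-1}a$, where $H$ is the Hessian of the risk and $a$ represents the functional. Semiparametric Bernstein–von Mises theorems ask that the prior approximate this direction, or that it be estimated well enough (Castillo and Rousseau, 2015; Ray and van der Vaart, 2020; Yiu et al., 2025). Frequentist methods for general losses make similar demands (van de Geer et al., 2014; Chernozhukov et al., 2018; Belloni et al., 2019; Liang and Tan, 2025). A prior for $\theta$ carries no information about $H^{-1}a$.

For functionals of a conditional mean, balancing weights avoid this requirement. Javanmard and Montanari (2014) and Bradic et al. (2019) treat sparse and approximately sparse regressions, and Hirshberg and Wager (2021) treat Donsker classes. The closest work is Gu et al. (2026). For a regression class with approximation error $\delta_{\rm appr}$ and stochastic error $\delta_{\rm stoc}$, they obtain the optimal rate $n^{-1/2}+\delta_{\rm appr}+\delta_{\rm stoc}^2$. Balancing fits the weights on the evaluation sample, which works because the curvature of the squared loss is observed and does not involve the response. For a general loss the curvature does involve the response, and for a non-smooth loss it is not observed.

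In this article we prove a prior mass theorem for inference, valid for arbitrary priors and general losses, together with its converse.

1. If $\sqrt nJ_n\to0$, an ETEL posterior built from the loss and the prior is calibrated (Theorem 3). Beyond boundedness and non-degeneracy, nothing is assumed about $H$ or $a$. For a fixed distribution it attains the sandwich variance.
2. For every mass function $\varphi$ and every degree of regularity of the loss, $n^{-1/2}+J_n$ is the minimax length of an honest interval, with no logarithmic gap (Corollary 1 and Theorem 4).

Estimation therefore depends on the prior mass at the single scale $\varepsilon_n$, whereas inference depends on the mass at all smaller scales.

The main device is a direction $w$, obtained by sequentially tilting the prior, for which $a-Hw$ is nearly orthogonal *in the population* to the differences of prior draws. The update follows the potential method for approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). It borrows from defensive forecasting (Vovk et al., 2005) and from betting algorithms that mix over learning rates (Koolen and van Erven, 2015; Orabona and Pál, 2016). Chaining along a prior comes from majorizing measures (Talagrand, 1987; Audibert and Bousquet, 2007). Our lower bound is a multiscale version of the mixture arguments of Robins et al. (2009) and Cai and Guo (2017).

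Section 2 formulates the problem, Section 3 describes the posterior, and Section 4 states the results. Appendix A gives examples, and Appendices B and C contain the proofs.

## 2 Background and Problem Formulation

We observe i.i.d. copies $X_1,\dots,X_n$ of $X$, which contains a covariate $Z$ with values in an arbitrary measurable space $\mathcal Z$. The parameter is a function $\theta:\mathcal Z\to\mathcal T$, where $\mathcal T\subset\mathbb R^d$ is closed and convex. Its risk is $\mathbb E\,\ell(X,\theta(Z))$. The minimizer satisfies
$$\theta^*(z)=\arg\min_{t\in\mathcal T}\mathcal R_z(t),\qquad \mathcal R_z(t)=\mathbb E[\ell(X,t)\mid Z=z].$$
The target is $\psi^*=\mathbb E\,M(Z,\theta^*)$, where $M(z,\cdot)$ is a known linear functional on bounded functions. When $Z$ is constant, this is the setting of Tang and Yang (2021), with $\psi^*=a^T\theta^*$ and $d$ arbitrary.

### 2.1 Notation

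We write $|\cdot|$ for the Euclidean norm, $\langle u,v\rangle=\mathbb E[u(Z)^Tv(Z)]$ and $\|v\|^2=\langle v,v\rangle$. In these expressions only $Z$ is integrated. The conditional sub-exponential norm $\|U\|_{e,z}$ is the smallest $b$ with $\mathbb E[e^{|U|/b}\mid Z=z]\le2$. Clipping is denoted by $[u]_b=u/\max(1,|u|/b)$ and acts pointwise on functions.

The score $g(x,t)$ is a gradient or subgradient of $\ell(x,\cdot)$. We put
$$H(z)=\nabla^2\mathcal R_z(\theta^*(z)),\qquad \Delta(z)=\mathrm{Cov}\{g(X,\theta^*(z))\mid Z=z\}.$$
All maps are jointly measurable. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the numbers $(K,\beta,m)$ of Section 4.

### 2.2 Gibbs posterior and prior mass

Let $\Pi$ be a prior on functions $\mathcal Z\to\mathcal T$. A *mass function* is a nonincreasing $\varphi:(0,\infty)\to[3,\infty]$ that is not identically infinite. The prior mass condition is
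$$\Pi(\|\theta-\theta^*\|\le r)\ge e^{-\varphi(r)}\quad\text{for all }r>0.\tag{1}$$
Define
$$\varepsilon_n=\inf\{r>0:\varphi(r)\le nr^2\},\qquad J_n=\int_0^{\varepsilon_n}\Big\{1\wedge\frac{\varphi(r)}n\Big\}^{\gamma/2}dr,\qquad \gamma=\frac m{m+1-\beta}.\tag{2}$$
The Gibbs posterior based on $N$ observations, with learning rate $c_0$, is
$$\Pi_{\rm G}(d\theta)\propto\exp\Big\{-c_0\sum_{i\le N}\ell(X_i,\theta(Z_i))\Big\}\Pi(d\theta).\tag{3}$$

### 2.3 Bayesian ETEL for a functional

Given a pilot $\hat\theta$ and a direction $w:\mathcal Z\to\mathbb R^d$, consider the moment function $S-\psi$, where
$$S=M(Z,\hat\theta)-w(Z)^Tg(X,\hat\theta(Z)).\tag{4}$$
Let $S_1,\dots,S_{n'}$ be its values on fresh data, with mean $\bar S$. Let $(p_i(\psi))$ be the probability vector of largest entropy subject to $\sum_ip_iS_i=\psi$. The Bayesian ETEL posterior is
$$\pi_{\rm E}(\psi\mid X_{1:n})\propto\pi(\psi)\prod_{i=1}^{n'}p_i(\psi),\tag{5}$$
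and is zero where the constraint is infeasible. Here $\pi$ is a fixed positive, bounded and continuous density on $\mathbb R$.

If $\mathbb E\,M(Z,v)=\langle a,v\rangle$, the mean of $S$ differs from $\psi^*$ by $\langle a-Hw,\hat\theta-\theta^*\rangle$ plus a quadratic remainder. The usual approach makes $\|a-Hw\|$ small, which requires estimating $H^{-1}a$. We control the inner product directly.

## 3 Bayesian Inference with a Tilted Prior

Split the sample into blocks of sizes $N$, $N$ and $n'=n-2N$, where $3\le N\le n/3$. Fix a sufficiently small $c_0=c_0(K,\beta,m)>0$. Fix also a floor $\underline\rho\in[N^{-1/(2+2\gamma)},1]$, whose *default* value is the lower endpoint.

**The pilot.** Draw $\hat\theta$ from the Gibbs posterior (3) of the first block.

**A prior on directions.** Draw $\theta,\theta'$ independently from $(\Pi+\delta_{\hat\theta})/2$, and draw $k$ uniformly from $\{0,\dots,N\}$. Let $\nu_\Pi$ be the law of $2^{k-1}(\theta-\theta')$, and put
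$$\nu=\tfrac13\nu_\Pi+\tfrac16(\delta_{v_0}+\delta_{-v_0})+\tfrac13\nu_0 .$$
The function $v_0$ is specified in Assumption A.3. The law $\nu_0$ is any symmetric law on bounded functions and matters only for efficiency.

**Tilting.** The *levels* are the numbers $\rho=2^j\underline\rho\le1$, $j=0,1,\dots$. For each level set
$$h_\rho=\frac{\rho^{\gamma/m}}{mK^3},\qquad\eta_\rho=c_0\rho^{2-\gamma},\qquad v_\rho=[v]_{1/\rho}.$$
Let $q_0,\dots,q_m$ solve $\sum_lq_l\,l^j=\mathbf 1(j=1)$ for $0\le j\le m$. The finite difference
$$D_\rho(X,w)=h_\rho^{-1}\sum_{l=0}^mq_l\,g\big(X,\hat\theta(Z)+lh_\rho w(Z)\big)$$
is a noisy version of $H(Z)w(Z)$.

Start from weights $W_0(v,\rho)=1$. For $i=1,\dots,N$, with $X=X_{N+i}$, compute
$$\begin{aligned}
u_i&=\sum_\rho\eta_\rho\int v_\rho\,W_{i-1}(v,\rho)\,\nu(dv),\qquad w_i=[u_i]_{K^2},\\
\xi_i(v,\rho)&=\eta_\rho\big\{M(Z,v_\rho)-v_\rho(Z)^TD_\rho(X,w_i)\big\},\\
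y_i(v,\rho)&=[\xi_i(v,\rho)]_{1/2}-\tfrac18\rho^2\big(1+|v_\rho(Z)|^2\big),\qquad W_i=W_{i-1}(1+y_i).
\end{aligned}\tag{6}$$
A direction gains weight when it is correlated with the current residual $a-Hw_i$, and $w_{i+1}$ then moves towards it.

**The posterior.** Put $\bar w=N^{-1}\sum_iw_i$. Form (5) on the third block, with $w=\bar w$ in (4).

With the default floor, the procedure uses neither $\varphi$ nor the law of $Z$.

## 4 Theoretical Results and their Consequences

Fix $K\ge2$, $\beta\in(0,1]$ and an integer $m\ge1$. Let $\mathcal T$ lie in the centred ball of radius $K$, and let $\mathcal T^+$ be the set of points within distance $1/K$ of $\mathcal T$. The following conditions hold for every $z$.

**Assumption A.1:** For $t\in\mathcal T$,
$$\mathcal R_z(t)-\mathcal R_z(\theta^*(z))\ge|t-\theta^*(z)|^2/K,\qquad\|\ell(X,t)-\ell(X,\theta^*(z))\|_{e,z}\le K|t-\theta^*(z)|.$$

**Assumption A.2:** (1) On $\mathcal T^+$, the function $\mathcal R_z$ has continuous derivatives of orders $2,\dots,m+2$, with operator norms at most $K$. Moreover $\nabla\mathcal R_z(\theta^*(z))=0$, $H(z)\succcurlyeq I/K$ and $\Delta(z)\succcurlyeq I/K$.

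(2) For $t,t'\in\mathcal T^+$ and unit vectors $u$, we have $\mathbb E[g(X,t)\mid Z=z]=\nabla\mathcal R_z(t)$, $\|u^Tg(X,t)\|_{e,z}\le K$ and
$$\mathbb E\big[\{u^T(g(X,t)-g(X,t'))\}^2\mid Z=z\big]\le K|t-t'|^{2\beta}.$$

**Assumption A.3:** There is a function $a$, possibly unknown, with $|a(z)|\le K$, such that for all bounded $v$,
$$\mathbb E\,M(Z,v)=\langle a,v\rangle,\qquad\mathbb E\,M(Z,v)^2\le K\|v\|^2,\qquad|M(z,v)|\le K\sup|v|.$$
A function $v_0$ with $|v_0(z)|\le1$ and $\langle a,v_0\rangle\ge1/K$ is known.

**Assumption A.4:** The prior satisfies (1).

The exponent $\beta$ plays the same role as in Assumption B.2 of Tang and Yang (2021), whose Assumption B.1 corresponds to $m=1$. Smooth losses have $\beta=1$ and $\gamma=1$. The check loss has $\beta=1/2$ and $\gamma=2m/(2m+1)$. No convexity is assumed. The functions $H$, $\Delta$ and $a$ need not be smooth in $z$, nor sparse in any basis.

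### 4.1 Analysis of the tilted direction

**Theorem 1.** *Suppose that Assumptions A.2 and A.3 hold. Condition on the first block and on $\hat\theta$, and suppose that $\|\hat\theta-\theta^*\|\le\underline\rho$. Let $Q$ be any probability measure on $\{v:\|v\|\le2K^2\}$ with $Q\le e^L\nu$. Then*
$$\mathbb E\int|\langle v,a-H\bar w\rangle|\,Q(dv)\le C\big\{\underline\rho^{\,\gamma}+(1\wedge L/N)^{\gamma/2}\big\}.\tag{7}$$
*In addition, $\mathbb E\langle\bar w,H\bar w-a\rangle\le C(\log N)/N$.*

The residual $a-H\bar w$ may have norm of order one. Theorem 1 says that it is nevertheless small, on average, along any set of directions of prior mass $e^{-o(N)}$. Applying this at every scale around $\theta^*$ bounds the bias.

**Theorem 2.** *Suppose that Assumptions A.1–A.4 hold and $\varepsilon_N\le1/2$. Let $B=\mathbb E[\bar S\mid\hat\theta,\bar w]-\psi^*$ and $G=\{\|\hat\theta-\theta^*\|\le\underline\rho\}$. Then*
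$$\mathbb P(G^c)\le C\varepsilon_N^2/\underline\rho^2,\qquad\mathbb E\big[|B|\mathbf 1_G\big]\le C\big(J_N+\varepsilon_N\underline\rho^{\,\gamma}\big).$$

**Corollary 1.** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending also on $(K,\beta,m)$, with the following property. Given $\varphi$ and $n\ge9$, there is an interval of length at most $C_\alpha(n^{-1/2}+J_n)$ that covers $\psi^*$ with probability at least $1-\alpha$ under every distribution satisfying Assumptions A.1–A.4.*

### 4.2 Analysis of the Bayesian ETEL posterior

In the next theorem everything except $(K,\beta,m)$ and $\pi$ may depend on $n$. Its conclusions are therefore uniform over the distributions allowed.

**Theorem 3.** *Suppose that Assumptions A.1–A.4 hold and $\sqrt nJ_n\to0$. Use the default floor and any $N\le n/3$ with $(n/N)^2\sqrt nJ_n\to0$. Put $\hat\sigma^2=\mathrm{Var}\,M(Z,\theta^*)+\langle\bar w,\Delta\bar w\rangle$.*

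1. *With probability tending to one, $c\le\hat\sigma\le C$. Moreover,*
$$d_{\rm TV}\big(\pi_{\rm E}(\cdot\mid X_{1:n}),\,\mathcal N(\bar S,\hat\sigma^2/n')\big)\xrightarrow{p}0,\qquad\frac{\sqrt{n'}(\bar S-\psi^*)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$
*The coverage of the equal-tailed $1-\alpha$ credible interval tends to $1-\alpha$.*

2. *If also $-\log\nu_0(\|v-H^{-1}a\|\le r)=o(N)$ for each $r>0$, then $\|\bar w-H^{-1}a\|\xrightarrow{p}0$ and*
$$\hat\sigma^2=\mathrm{Var}\,M(Z,\theta^*)+\langle a,H^{-1}\Delta H^{-1}a\rangle+o_p(1).$$

The choice $N=\lfloor n/3\rfloor$ is always allowed. So is some $N=o(n)$, for which the splitting costs nothing to first order. For a fixed distribution, the condition in part 2 holds whenever $\nu_0$ is fixed and has full support in $L^2$. The sandwich variance is then attained with no regularity of $H^{-1}a$ beyond boundedness.

### 4.3 Optimality of the prior mass integral

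**Theorem 4.** *Fix $\beta$, $m$ and $\tau\in(0,1)$. There are $K=K(\beta,m)$ and $c=c(\beta,m,\tau)>0$ with the following property. For every mass function $\varphi$ and every $n$ with $\varepsilon_n\le1$, there exist a loss, a prior and a finite family $\mathscr P$ of distributions satisfying Assumptions A.1–A.4, with $d=1$ and $\psi^*=\mathbb E\,\theta^*(Z)$, such that:*

1. *any interval with coverage at least $1-\alpha$ throughout $\mathscr P$ has length at least $c(n^{-1/2}+J_n)$, with probability at least $1-2\alpha-\tau$, under some member of $\mathscr P$;*
2. *any estimator has error at least $c(n^{-1/2}+J_n)/2$, with probability at least $(1-\tau)/2$, under some member of $\mathscr P$.*

*For $\beta=1$ the problem can be taken to be the mean of a response missing at random. For $\beta=1/2$ it can be taken to be the average conditional median.*

The theorem applies to all procedures, Bayesian or not, and the law of $Z$ is known in its examples. Together with Corollary 1, it shows that condition (1) guarantees honest intervals of length $O(n^{-1/2})$ if and only if $\sqrt nJ_n=O(1)$.

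### 4.4 Consequences for standard priors

**Smooth losses.** If $\gamma=1$ and $\varphi$ is fixed, then $\int_0^1\sqrt{\varphi(r)}\,dr<\infty$ implies $\sqrt nJ_n\to0$. This is a majorizing measure condition, imposed at the single point $\theta^*$.

**One sieve.** Let $\Pi$ be uniform on at most $e^L$ functions, one of which is within $r_0\le1$ of $\theta^*$, where $3\le L\le n$. We may take $\varphi=L$ on $[r_0,\infty)$ and $\varphi=\infty$ below $r_0$. Then
$$J_n\asymp r_0+(L/n)^{(1+\gamma)/2}.$$
For $\gamma=1$ this has the form of the rate of Gu et al. (2026), which thus corresponds to a step function in (2).

**Nonparametric priors.** Suppose that $\varphi(r)\asymp r^{-p}$ near zero. For Gaussian process priors of matching regularity, $p$ is dimension divided by smoothness (van der Vaart and van Zanten, 2008). Then
$$J_n\asymp n^{-(1+\gamma)/(2+p)}\ \text{ if }p\gamma<2,\qquad J_n\asymp n^{-1/p}\ \text{ if }p\gamma>2,$$
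and $\sqrt nJ_n\to0$ exactly when $p<2\gamma$. The threshold is $p<2$ for smooth losses and $p<4/3$ for quantiles with $m=1$.

The same $\varphi$ arises from mixing over sieves that have log-cardinality $r^{-p}$ at accuracy $r$. For a smooth loss, the best single sieve gives $n^{-1/(1+p)}$ and needs $p<1$. This is the threshold in the neural network example of Gu et al. (2026). Using all the sieves together doubles the admissible range of $p$.

**Finite-dimensional structure.** If $\varphi(r)\lesssim s\log(ed/r)$ for $r\le1$, as for sparse or low-rank priors with $s$ free parameters, then $J_n\lesssim\{s\log(d\vee n)/n\}^{(1+\gamma)/2}$. No lower bound on the nonzero signals enters.

## 5 Discussion

We have shown that a prior mass condition alone yields calibrated inference for risk minimizers, and that $J_n$ measures exactly what this condition can guarantee.

The result has three limits. First, the posterior (5) is a split-sample construction that uses $(K,\beta,m)$. We do not claim that the marginal of the Gibbs posterior is calibrated. Second, Theorem 4 concerns the worst prior with a given mass function, and particular classes may admit faster rates. Third, the update (6) requires integration against a tilted prior, for which we give no computational guarantee.

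# Appendix

## A Applications of the Theoretical Results

### A.1 Example: Average and quantile treatment effects

Let $X=(Y,T,U)$ and $Z=(T,U)$, where the treatment $T$ is binary and the propensity $e(U)=\mathbb P(T=1\mid U)$ is bounded away from $0$ and $1$. Take $M(Z,\theta)=\theta(1,U)-\theta(0,U)$. Assumption A.3 holds with
$$a=\frac T{e(U)}-\frac{1-T}{1-e(U)},\qquad v_0=T.$$
Let $\mathcal T$ be a bounded interval containing the range of the conditional mean or quantile in question.

For the squared loss, Assumptions A.1 and A.2 hold with $\beta=1$ if $\|Y\|_{e,z}$ is bounded and $\mathrm{Var}(Y\mid Z)$ is bounded below. The target is the average treatment effect.

For the check loss, $\mathcal R_z''(t)$ is the conditional density $f(t\mid z)$. The squared increment of the score has conditional mean $|\int_t^{t'}f(y\mid z)\,dy|$. The assumptions therefore hold with $\beta=1/2$ if $f$ is bounded below on $\mathcal T$, and $f$ and its first $m$ derivatives in $y$ are continuous and bounded. Neither $e$ nor $f$ needs to be smooth in the covariates.

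### A.2 Example: Non-convex high-dimensional regression

Let $Z$ be constant and $\ell(X,t)=\ell_0(Y,U^Tt)$. Suppose that $u^TU$ is sub-Gaussian uniformly over unit vectors $u$, and that $\ell_0$ has three bounded continuous derivatives in its second argument. Hölder's inequality gives all the upper bounds in Assumptions A.1 and A.2 with $\beta=m=1$, uniformly in $d$. What remains to be assumed is quadratic growth around an interior minimizer and $\Delta\succcurlyeq I/K$. The conditional law of $Y$ given $U$ may be misspecified.

## B Proof of Main Results

Write $\delta=\hat\theta-\theta^*$ and $e=a-H\bar w$. Then $|e(z)|\le K+K^3$. Since $\underline\rho\ge N^{-1/(2+2\gamma)}$,
$$\log N\lesssim N\underline\rho^2.\tag{8}$$
We use three lemmas, proved in Appendix C. The first and third are versions of known results (Zhang, 2006; Chib et al., 2018).

**Lemma 1.** *Under Assumptions A.1, A.2 and A.4, $\mathbb E\|\delta\|^2\le C\varepsilon_N^2$.*

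**Lemma 2.** *We have $\varepsilon_n^2\ge3/n$. Also $\varphi(r)\le nr^2$ for $r>\varepsilon_n$, and $\varphi(r)\ge n\varepsilon_n^2$ for $r<\varepsilon_n$. Finally, $J_n\ge\varepsilon_n(1\wedge\varepsilon_n)^\gamma$, and $J_N\le(n/N)J_n$ for $N\le n$.*

**Lemma 3.** *Let $S_1,\dots,S_{n'}$ be i.i.d., with a law that may depend on $n'$, uniformly bounded sub-exponential norm, and variance $\sigma^2$ bounded away from zero. Then the total variation distance between (5) and $\mathcal N(\bar S,\sigma^2/n')$ tends to zero in probability.*

### B.1 Proof of Theorem 1

Let $\mathbb E_{i-1}$ denote expectation given everything before step $i$ of (6). The function $w_i$ is fixed under this expectation. For given $(v,\rho)$ put
$$\mu_i=\eta_\rho\langle v_\rho,a-Hw_i\rangle,\qquad s=\rho^2(1+\|v_\rho\|^2).$$

**Step 1: Moments of one update.** All the points $\hat\theta(z)+lh_\rho w_i(z)$ lie in $\mathcal T^+$. Apply Taylor's formula of order $m$ to $t\mapsto\nabla\mathcal R_z(\hat\theta(z)+tw_i(z))$, and use the bound on $\nabla^3\mathcal R_z$ to replace $\nabla^2\mathcal R_z(\hat\theta(z))$ by $H(z)$. This gives
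$$\big|\mathbb E_{i-1}[D_\rho(X,w_i)\mid Z=z]-H(z)w_i(z)\big|\lesssim\rho^\gamma+|\delta(z)|.$$
Since $\sum_lq_l=0$ and $(1-\beta)\gamma/m=1-\gamma$, Assumption A.2(2) gives, for every vector $u$,
$$\mathbb E_{i-1}[(u^TD_\rho(X,w_i))^2\mid Z=z]\lesssim|u|^2h_\rho^{2\beta-2}\asymp|u|^2\rho^{2\gamma-2}.$$
Now use Assumption A.3, the Cauchy–Schwarz inequality and $\|\delta\|\le\underline\rho\le\rho^\gamma$. We get
$$|\mathbb E_{i-1}\xi_i-\mu_i|\le Cc_0\rho^2\|v_\rho\|\le Cc_0s,\qquad\mathbb E_{i-1}\xi_i^2\le Cc_0^2s.$$
Because $|[x]_{1/2}-x|\le x^2/2$, a small enough $c_0$ ensures
$$\big|\mathbb E_{i-1}[\xi_i]_{1/2}-\mu_i\big|\le s/8,\qquad\mathbb E_{i-1}\xi_i^2\le s/16.$$
The term subtracted in the definition of $y_i$ lies in $[0,1/4]$ and has mean $s/8$. Hence, for every $v$ and $\rho$,
$$-\tfrac34\le y_i\le\tfrac12,\qquad\mu_i-\tfrac s4\le\mathbb E_{i-1}y_i\le\mu_i,\qquad\mathbb E_{i-1}y_i^2\le\tfrac s4.\tag{9}$$
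In particular the weights are positive and at most $(3/2)^N$.

**Step 2: The total weight is small.** Let $\mathcal W_i=\sum_\rho\int W_i\,d\nu$. By (9) and the definition of $u_i$,
$$\mathbb E_{i-1}\mathcal W_i-\mathcal W_{i-1}\le\langle u_i,a-Hw_i\rangle\le\langle w_i,a-Hw_i\rangle.$$
The second inequality holds pointwise. Indeed, wherever $u_i\ne w_i$, we have $u_i=\lambda w_i$ with $\lambda>1$ and $|w_i|=K^2$. At such a point,
$$w_i^T(a-Hw_i)\le K^3-K^4/K=0.$$
The initial weight $\mathcal W_0$ is the number of levels, which is at most $C\log N$. Summing over $i$ gives
$$\mathbb E\,\mathcal W_N+\sum_{i=1}^N\mathbb E\langle w_i,Hw_i-a\rangle\le C\log N.$$
Each summand is bounded in absolute value, so $\mathbb E\,\mathcal W_N\le CN$. The last assertion of the theorem follows because $\mathcal W_N\ge0$ and $w\mapsto\langle w,Hw-a\rangle$ is convex.

**Step 3: A direction correlated with $e$ has large weight.** For $y\ge-3/4$ we have $(1+y)^{-1}\le1-y+4y^2$. By (9),
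$$\mathbb E_{i-1}(1+y_i)^{-1}\le e^{-\mu_i+2s}.$$
Thus $\exp\{\sum_{j\le i}(\mu_j-2s)\}/W_i$ is a supermartingale starting at one.

Let $\mathcal V=\{v:\|v\|\le2K^2\}$. On $\mathcal V$ we have $s\le C\rho^2$. Since $\sum_i\mu_i=N\eta_\rho\langle v_\rho,e\rangle$,
$$\mathbb E\big[e^{N\eta_\rho\langle v_\rho,e\rangle}/W_N(v,\rho)\big]\le e^{CN\rho^2}\qquad(v\in\mathcal V).$$
Combine this with Step 2 by the Cauchy–Schwarz inequality, and use the symmetry of $\nu$:
$$\mathbb E\int_{\mathcal V}e^{N\eta_\rho|\langle v_\rho,e\rangle|/2}\,\nu(dv)\le2\big(CN\,e^{CN\rho^2}\big)^{1/2}.\tag{10}$$

**Step 4: Change of measure.** If $L>N$, then (7) follows from the bound on $|e|$. Otherwise let $\rho$ be the largest level not exceeding $\underline\rho\vee\sqrt{L/N}$. Then $L\le4N\rho^2$. Jensen's inequality, $Q\le e^L\nu$, (8) and (10) give
$$\frac{N\eta_\rho}2\,\mathbb E\int|\langle v_\rho,e\rangle|\,dQ\le L+CN\rho^2+C\log N\lesssim N\rho^2.$$
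Hence $\mathbb E\int|\langle v_\rho,e\rangle|\,dQ\lesssim\rho^\gamma$.

Finally, $|v-v_\rho|\le\rho|v|^2$ pointwise and $e$ is bounded. So $|\langle v-v_\rho,e\rangle|\lesssim\rho\le\rho^\gamma$ on $\mathcal V$. This proves (7). ∎

### B.2 Proof of Theorem 2

The bound on $\mathbb P(G^c)$ follows from Lemma 1 and Markov's inequality. Since $\nabla\mathcal R_z(\theta^*(z))=0$ and $\bar w$ is bounded, Taylor's formula gives
$$B=\langle a,\delta\rangle-\big\langle\bar w,\nabla\mathcal R_{\,\cdot}(\hat\theta(\cdot))\big\rangle=\langle e,\delta\rangle+O(\|\delta\|^2).\tag{11}$$
Write $\varepsilon=\varepsilon_N$, $r_k=2^{-k}$ and $\omega(r)=\{1\wedge\varphi(r)/N\}^{\gamma/2}$. By Lemma 2,
$$2^{-N}\le\varepsilon^2\le\varepsilon^{1+\gamma}\le J_N.$$

Choose $k_0$ with $\varepsilon<r_{k_0}\le2\varepsilon$. Then $0\le k_0<N$ and $\varphi(r_{k_0})\le4N\varepsilon^2$. Let $k_1$ be the largest $k\le N$ with $\varphi(r_k)<\infty$.

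For $k_0\le k\le k_1$, draw $\theta_k$ from $\Pi$ conditioned on $\|\theta-\theta^*\|\le r_k$. The draws are independent of each other, of the data and of $\hat\theta$. Then
$$\delta=(\hat\theta-\theta_{k_0})+\sum_{k=k_0}^{k_1-1}(\theta_k-\theta_{k+1})+(\theta_{k_1}-\theta^*).$$
We bound the three parts on $G$, conditionally on the first block and $\hat\theta$.

**Step 1: The middle links.** The function $2^{k-1}(\theta_k-\theta_{k+1})$ has norm at most one. Its law is at most $12(N+1)e^{2\varphi(r_{k+1})}\nu$. Theorem 1 and (8) give
$$\mathbb E|\langle e,\theta_k-\theta_{k+1}\rangle|\lesssim r_k\{\underline\rho^{\,\gamma}+\omega(r_{k+1})\}.$$
As $\omega$ is nonincreasing, $r_k\,\omega(r_{k+1})\le4\int_{r_{k+2}}^{r_{k+1}}\omega(r)\,dr$. Since $r_{k_0+1}\le\varepsilon$, the sum over $k$ is at most $C(\varepsilon\underline\rho^{\,\gamma}+J_N)$.

**Step 2: The first link.** Its norm is at most $r=\|\delta\|+r_{k_0}\le2$. Choose $k\in\{0,\dots,k_0+1\}$ with $1/2<2^{k-1}r\le1$. The law of $2^{k-1}(\hat\theta-\theta_{k_0})$ is at most $12(N+1)e^{4N\varepsilon^2}\nu$. By Theorem 1,
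$$\mathbb E|\langle e,\hat\theta-\theta_{k_0}\rangle|\lesssim(\|\delta\|+\varepsilon)(\underline\rho^{\,\gamma}+\varepsilon^\gamma).$$

**Step 3: The last link.** It contributes at most $Cr_{k_1}$. If $k_1=N$, then $r_{k_1}\le J_N$. Otherwise $\omega=1$ on $(0,r_{k_1}/2]$, and $r_{k_1}/2\le\varepsilon$, so $r_{k_1}\le2J_N$.

Add the three bounds, insert them in (11), and take expectations using Lemma 1. ∎

### B.3 Proof of Corollary 1

Take $N=\lfloor n/3\rfloor$, so that $J_N\lesssim J_n$. Let $A\ge2$ be a large constant depending on $\alpha$. If $A\varepsilon_N>1$, then $J_N\ge A^{-2}$, and the interval $[-K^2,K^2]$ suffices.

Otherwise take $\underline\rho=N^{-1/(2+2\gamma)}\vee A\varepsilon_N$. Then $\mathbb P(G^c)\le C/A^2\le\alpha/2$, and
$$\varepsilon_N\underline\rho^{\,\gamma}\le\underline\rho^{1+\gamma}\le N^{-1/2}+A^2J_N.$$
The conditional variance of $S$ is bounded. Theorem 2 therefore gives $\mathbb E[|\bar S-\psi^*|\mathbf 1_G]\le CA^2(n^{-1/2}+J_n)$. By Markov's inequality, an interval centred at $\bar S$ has the required properties. ∎

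### B.4 Proof of Theorem 3

**Step 1: The bias.** Put $\lambda=n/N$ and $x=\lambda^2\sqrt nJ_n\to0$. By Lemma 2,
$$\sqrt nJ_N\le x,\qquad\sqrt NJ_N\le x\lambda^{-3/2}.$$
In particular $\varepsilon_N\to0$, and so $N\to\infty$. With the default floor, $(\varepsilon_N/\underline\rho)^{1+\gamma}\le\sqrt NJ_N<1$ for large $n$. Hence $(\varepsilon_N/\underline\rho)^2\le x\lambda^{-3/2}$, and
$$\sqrt n\,\varepsilon_N\underline\rho^{\,\gamma}=\lambda^{1/2}\varepsilon_N/\underline\rho\le x^{1/2}.$$
Theorem 2 now gives $\mathbb P(G)\to1$ and $\sqrt nB=o_p(1)$.

**Step 2: The variance.** Theorem 1 with $Q=\delta_{v_0}$ gives $\langle v_0,H\bar w\rangle\ge1/K-o_p(1)$. Hence $\|\bar w\|\ge K^{-2}-o_p(1)$. Since $I/K\preccurlyeq\Delta\preccurlyeq CI$, the bounds on $\hat\sigma$ follow.

Condition on $(\hat\theta,\bar w)$, and let $S^\circ$ be (4) with $\theta^*$ in place of $\hat\theta$. The score at $\theta^*$ has mean zero given $Z$, so $\mathrm{Var}\,S^\circ=\hat\sigma^2$. By Assumptions A.2 and A.3 and Jensen's inequality,
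$$\mathbb E(S-S^\circ)^2\lesssim\|\delta\|^2+\|\delta\|^{2\beta}.$$
Thus $\mathrm{Var}\,S=\hat\sigma^2+o_p(1)$.

The sub-exponential norm of $S$ is bounded. Lemma 3 and the Berry–Esseen theorem, applied conditionally, give the two limits in part 1. The endpoints of the credible interval are then $\bar S\pm z_{\alpha/2}\hat\sigma/\sqrt{n'}+o_p(n^{-1/2})$, where $z_{\alpha/2}$ is the upper normal quantile. This gives the coverage.

**Step 3: Efficiency.** Let $w^*=H^{-1}a$, so that $|w^*|\le K^2$. We have
$$K^{-1}\|\bar w-w^*\|^2\le\langle\bar w-w^*,H(\bar w-w^*)\rangle=\langle\bar w,H\bar w-a\rangle+\langle w^*,e\rangle.$$
Fix $r\in(0,1)$, and let $Q$ be $\nu_0$ conditioned on $\|v-w^*\|\le r$. Then $Q\le e^L\nu$ with $L=o(N)$, and
$$|\langle w^*,e\rangle|\le Cr+\int|\langle v,e\rangle|\,dQ.$$
The two assertions of Theorem 1 give $\mathbb E[\|\bar w-w^*\|^2\mathbf 1_G]\le Cr+o(1)$. Letting $r\to0$ proves part 2. ∎

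### B.5 Proof of Theorem 4

In this proof constants depend only on $(\beta,m)$. The number $\zeta>0$ is small and is chosen at the end. Write $\varepsilon=\varepsilon_n$. Take $\mathcal T=[-1,1]$, $M(z,\theta)=\theta(z)$ and $a=v_0=1$.

**Step 1: Scales.** Let $\rho_k=2^k\varepsilon$ for $0\le k\le\bar k$, where $\bar k$ is the last index with $\rho_k\le1$. Put
$$t_k=\sup\{r\in(0,\varepsilon):\varphi(r)\ge n\rho_k^2\},\qquad t_{\bar k+1}=0,\qquad b_k=t_k-t_{k+1},$$
with $\sup\emptyset=0$. By Lemma 2, $\sum_kb_k=t_0=\varepsilon$. On $(t_{k+1},t_k)$ the integrand of $J_n$ is at most $2\rho_k^\gamma$. Hence $J_n\le2\sum_kb_k\rho_k^\gamma$.

For a vector $\sigma=(\sigma_0,\dots,\sigma_{\bar k})$ of independent fair signs, define
$$\theta_\sigma=\zeta\sum_kb_k\sigma_k,\qquad\kappa_\sigma=\zeta\sum_k\rho_k^\gamma\sigma_k.$$
Then $|\theta_\sigma|\le\zeta\varepsilon$, $|\kappa_\sigma|\lesssim\zeta$, and
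$$\mathbb E\theta_\sigma=0,\qquad\mu:=\mathbb E\theta_\sigma\kappa_\sigma=\zeta^2\sum_kb_k\rho_k^\gamma\in[\zeta^2J_n/2,\ \zeta^2].\tag{12}$$

In Step 4 we construct a loss and densities $p_\sigma$ for a response $V$, with average $\bar p=\mathbb Ep_\sigma$, that have the following properties.

* **(i)** The risk minimizer under $p_\sigma$ is $\theta_\sigma$. Under $\bar p$ it is of exact order $\mu$.
* **(ii)** If $\sigma_l=\sigma_l'$ for all $l>k$, then $\int(p_\sigma-p_{\sigma'})^2/\bar p\le C\zeta^2\rho_k^2$.
* **(iii)** There are two further laws of $V$, with minimizers $0$ and $\zeta/\sqrt n$, whose $n$-fold products are within $C\zeta$ in total variation.

All these laws will satisfy Assumptions A.1 and A.2 with $K=K(\beta,m)$.

**Step 2: The family and the prior.** Let $d_k=\lfloor e^{n\rho_k^2/4}\rfloor$. Let $Z=(Z_{k,j}:0\le k\le\bar k,\ 1\le j\le d_k)$ consist of independent fair signs.

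For $\mathbf j=(j_k)$, let $P_{\mathbf j}$ give $V$ the conditional density $p_\sigma$ with $\sigma_k=Z_{k,j_k}$. Its target is $\psi^*=0$. Let $P_0$ make $V$ independent of $Z$, with density $\bar p$. The family $\mathscr P$ consists of these laws and the two laws in (iii), again with $V$ independent of $Z$.

The prior gives mass $1/4$ to each of the three constant minimizers. It spreads the remaining $1/4$ uniformly over the minimizers of the $P_{\mathbf j}$. Since $\varphi\ge3$, condition (1) holds at the constants. It also holds at each $P_{\mathbf j}$ for $r\ge\varepsilon$, if $\zeta\le1/2$.

Now let $t_{k+1}\le r<t_k$, so that $\varphi(r)\ge n\rho_k^2$. Two indices that agree in positions $0,\dots,k$ give minimizers within $2\zeta t_{k+1}\le r$ of each other. The ball of radius $r$ therefore has mass at least
$$\tfrac14\prod_{l\le k}d_l^{-1}\ge\tfrac14e^{-n\rho_k^2/3}\ge e^{-\varphi(r)}.$$

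**Step 3: Indistinguishability.** Let $L_{\mathbf j}=dP_{\mathbf j}/dP_0$ and $A=\{k:j_k=j'_k\}$. Given $\sigma_A$, the remaining signs used by $\mathbf j$ and $\mathbf j'$ are independent. Hence
$$\mathbb E_0L_{\mathbf j}L_{\mathbf j'}=1+\mathbb E\int\frac{(\mathbb E[p_\sigma\mid\sigma_A]-\bar p)^2}{\bar p}.$$
Let $\sigma'$ be $\sigma$ with the coordinates in $A$ redrawn. Then $\mathbb E[p_\sigma\mid\sigma_A]-\bar p=\mathbb E[p_\sigma-p_{\sigma'}\mid\sigma_A]$. Jensen's inequality and (ii) give
$$\mathbb E_0L_{\mathbf j}L_{\mathbf j'}\le\exp\Big(C\zeta^2\sum_{k\in A}\rho_k^2\Big).$$

Let $\bar P$ be the uniform mixture of the products $P_{\mathbf j}^n$, and put $x_k=n\rho_k^2=4^kx_0$. For independent uniform $\mathbf j,\mathbf j'$, the events $\{k\in A\}$ are independent, with probabilities $1/d_k\le2e^{-x_k/4}$. If $C\zeta^2\le1/8$, then
$$1+\chi^2(\bar P\,\|\,P_0^n)\le\prod_k\Big(1+\frac{e^{C\zeta^2x_k}-1}{d_k}\Big)\le\exp\Big(2C\zeta^2\sum_kx_ke^{-x_k/8}\Big)\le e^{C'\zeta^2}.$$
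Thus $d_{\rm TV}(\bar P,P_0^n)\lesssim\zeta$.

**Step 4: The models.** Put $h_k=\rho_k^{\gamma/m}\in[\varepsilon,1]$. These numbers form a geometric sequence. Each point therefore lies in at most $m+2$ of the sets $\{t:h_k\le|t|\le2h_k\}$.

*Missing responses, $\beta=1$.* Let $V=(T,TY)$ and $\ell=T(Y-t)^2/2$. Under $p_\sigma$, the variables $T\in\{0,1\}$ and $Y\in\{-1,1\}$ are independent, with
$$\mathbb ET=(1+\kappa_\sigma)/2,\qquad\mathbb EY=\theta_\sigma.$$
The minimizer $\mathbb E(TY)/\mathbb ET$ equals $\theta_\sigma$ under $p_\sigma$ and $\mu$ under $\bar p$. This is (i).

The three values of $V$ have probabilities bounded below. In the situation of (ii), these probabilities change by $O(\zeta\rho_k)$, which proves (ii). For (iii), take $T$ fair and $\mathbb EY\in\{0,\zeta/\sqrt n\}$. The risks are quadratic, with curvature and score variance bounded below, so the assumptions hold.

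*Conditional medians, $\beta=1/2$.* Let $V=Y$ and $\ell=|Y-t|$. Let $f$ be the standard normal density. Let $\chi$ be a smooth even function with integral zero, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$q_\sigma(x)=\zeta\sum_k\sigma_kh_k^m\chi(x/h_k),\qquad p_\sigma(y)=(f+q_\sigma)(y-\theta_\sigma).$$
For small $\zeta$ we have $|q_\sigma|\le f/2$. The derivatives of the $k$th summand are supported where $h_k\le|x|\le2h_k$. Hence the derivatives of $q_\sigma$ up to order $m$ are bounded, and the assumptions hold as in Appendix A.1.

The density $p_\sigma$ is symmetric about $\theta_\sigma$. Also $q_\sigma=\kappa_\sigma$ on $[-\varepsilon,\varepsilon]$, and $\theta_\sigma$ has a symmetric law. Writing $\Phi$ for the normal distribution function, we get
$$\int_{-\infty}^0\bar p=\mathbb E\{\Phi(-\theta_\sigma)-\kappa_\sigma\theta_\sigma\}=\tfrac12-\mu.$$
The same symmetry gives $\bar p\ge\frac12\mathbb Ef(\cdot-\theta_\sigma)\ge cf$. As $\bar p$ is also bounded, its median is of exact order $\mu$. This is (i).

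For (ii), changing the location from $\theta_\sigma$ to $\theta_{\sigma'}$ contributes $O(\zeta^2\varepsilon^2)$. This uses $\bar p\ge cf$ and the fact that $q_\sigma$ is Lipschitz with support in $[-2,2]$. Changing the signs contributes at most
$$C\int(q_\sigma-q_{\sigma'})^2\lesssim\zeta^2\Big(\sum_{l\le k}h_l^{m+1/2}\Big)^2\lesssim\zeta^2\rho_k^2,$$
because $h_l^{m+1/2}=\rho_l$. For (iii), take two normal laws with unit variance.

*General $\beta<1$.* Now let $\chi$ be smooth, equal to $x^2/2$ on $[-1,1]$ and supported in $[-2,2]$. Let $V=(Y,U_0,\dots,U_{\bar k})$ and
$$\ell=\tfrac12(t-Y)^2+\sum_kU_kh_k^{1+\beta}\chi(t/h_k).$$
Under $p_\sigma$ the coordinates of $V$ are independent signs, with
$$\mathbb EY=\theta_\sigma(1+\kappa_\sigma),\qquad\mathbb EU_k=\zeta\rho_k\sigma_k.$$

Since $\rho_k=h_k^{m+1-\beta}$, the $j$th derivative of the expected $k$th summand is $O(\zeta h_k^{m+2-j})$. For $j\ge3$ it is supported where $h_k\le|t|\le2h_k$. So the risk has second derivative in $[1/2,2]$ and bounded derivatives of orders $3,\dots,m+2$. The score is bounded and has variance at least $1/2$. Its increments are at most
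$$|t-t'|+C\sum_k\min\big(h_k^\beta,\ |t-t'|h_k^{\beta-1}\big)\lesssim|t-t'|^\beta.$$
These bounds pass to the mixture $\bar p$. Thus the assumptions hold.

For $|t|\le\varepsilon$, the derivative of the risk under $p_\sigma$ is $(t-\theta_\sigma)(1+\kappa_\sigma)$. Under $\bar p$ it is $t-\mu$ for all $t$. This is (i).

As $\sum_k\rho_k\le2$, all the $p_\sigma$ are within a constant factor of the uniform law. In the situation of (ii), $p_\sigma/p_{\sigma'}=1+O(\zeta\rho_k)$, which proves (ii). For (iii), take the $U_k$ fair and $\mathbb EY\in\{0,\zeta/\sqrt n\}$.

**Step 5: Conclusion.** Choose $\zeta$ so that the distances in (iii) and Step 3 are at most $\tau$. By (12) and (i), the targets under $P_0^n$ and $\bar P$ differ by at least $c\zeta^2J_n$. The targets in (iii) differ by $\zeta/\sqrt n$. Take the pair with the larger separation.

An honest interval contains both targets with probability at least $1-2\alpha-\tau$ under the first law of the pair. The two events that an estimator is within less than half the separation of each target are disjoint, so their probabilities under the respective laws sum to at most $1+\tau$. These two facts give the two claims. ∎

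## C Proof of Technical Details

### C.1 Proof of Lemma 1

Let $F_i(\theta)=\ell(X_i,\theta(Z_i))-\ell(X_i,\theta^*(Z_i))$ and $F=\sum_{i\le N}F_i$. Use $e^{-x}\le1-x+x^2e^{|x|}/2$, Assumption A.1 and $|\theta-\theta^*|\le2K$. For small $c_0$,
$$\mathbb E[e^{-c_0F_i}\mid Z_i]\le1-(c_0/K-Cc_0^2)\,|\theta(Z_i)-\theta^*(Z_i)|^2.$$
Hence $\mathbb Ee^{-c_0F}\le e^{-cN\|\theta-\theta^*\|^2}$. By Jensen's inequality,
$$cN\int\|\theta-\theta^*\|^2d\Pi_{\rm G}\le\log\int e^{cN\|\theta-\theta^*\|^2-c_0F}d\Pi-\log\int e^{-c_0F}d\Pi.$$
The first term on the right has expectation at most zero.

For the second term, restrict the integral to the ball of radius $r>\varepsilon_N$ around $\theta^*$ and apply Jensen's inequality again. Assumption A.2 gives $\mathbb EF\le NK\|\theta-\theta^*\|^2$. So this term has expectation at most $\varphi(r)+c_0NKr^2\le CNr^2$. Let $r\downarrow\varepsilon_N$. ∎

### C.2 Proof of Lemma 2

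The first three claims follow from $\varphi\ge3$ and the monotonicity of $\varphi$. The third gives the lower bound on $J_n$.

Let $\lambda=n/N$. For $r>\varepsilon_n$ we have $\varphi(\sqrt\lambda r)\le\varphi(r)\le N(\sqrt\lambda r)^2$, so $\varepsilon_N\le\sqrt\lambda\,\varepsilon_n$. The integrand of $J_N$ is at most $\sqrt\lambda$ times that of $J_n$. The latter is nonincreasing, so lengthening the range by a factor $\sqrt\lambda$ multiplies its integral by at most $\sqrt\lambda$. ∎

### C.3 Proof of Lemma 3

Let $\Lambda(t)=\log\{n'^{-1}\sum_ie^{t(S_i-\bar S)}\}$. This function is convex and nonnegative, with $\Lambda(0)=\Lambda'(0)=0$. For $\psi$ strictly between the extreme observations, the weights are proportional to $e^{tS_i}$, where $\Lambda'(t)=\psi-\bar S$. Therefore
$$\prod_i\{n'p_i(\psi)\}=e^{-n'\Lambda(t)}.$$
Elsewhere the product is zero.

By Chebyshev's inequality, with probability tending to one, $|\bar S|\le C$, $\Lambda''(0)=\sigma^2+o(1)$ and $n'^{-1}\sum_ie^{c|S_i-\bar S|}\le C$. On this event $|\Lambda'''|\le C$ and $\Lambda''\asymp1$ on a fixed neighbourhood of zero. With $x=\psi-\bar S$, it follows that
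$$\Lambda(t)=\frac{x^2}{2\Lambda''(0)}+O(|x|^3)\quad\text{for }|x|\le c_1.$$
By convexity, $\Lambda(t)\ge c(x^2\wedge c_1^2)$ for all feasible $x$.

Put $u=\sqrt{n'}\,x$, and divide the unnormalized posterior density by $\pi(\bar S)$, which is bounded below. The difference between the result and $e^{-u^2/(2\sigma^2)}$ tends to zero pointwise. On $|u|\le c_1\sqrt{n'}$ it is dominated by $Ce^{-cu^2}$. The remaining region contributes at most $C\sqrt{n'}e^{-cn'}$. The difference therefore tends to zero in $L^1$, and normalizing proves the claim. ∎
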